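# On the price of a size-independent stability margin in vehicular formations with static nearest-neighbor feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much disturbance amplification must accompany a size-independent stability margin in a formation of $N$ identical double integrators. Each vehicle feeds back its position and velocity relative to its nearest neighbors, with static, bounded gains. Hao and Barooah [1] obtained such a margin by asymmetric control. Their design amplifies the leader's motion exponentially in $N$, and later work proved the same for a broad class of platoons. We show that, when the gains may depend on the vehicle and on $N$, the smallest amplification compatible with a size-independent margin in a 1-D platoon is of order exactly $\sqrt N$. Explicit nonnegative gains attain this order and place every closed-loop eigenvalue at $-1$. The lower bound holds for all bounded gains, of either sign. For a prescribed margin $\alpha\in[1/N,1]$, the optimal amplification is of order $\sqrt{N\alpha}$, up to a factor $\sqrt{\log(e/\alpha)}$. We also prove that every platoon combining a fixed margin with polynomial amplification must be finely tuned. On lattices with at least two lanes and reference vehicles along one face, the trade-off disappears: symmetric gains give margin $1$ and amplification at most $2$.

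## I. Introduction

We consider a formation of double integrators that must keep constant gaps while following a reference vehicle. The vehicles do not communicate and do not know the desired velocity. Each applies relative position and relative velocity (RPRV) feedback with respect to its nearest neighbors. A scalable design should meet two requirements. Its stability margin, which is the decay rate of the slowest mode, should not vanish as the number of vehicles $N$ grows. It should also avoid large amplification of disturbances.

With identical symmetric gains, the margin of a platoon is $O(1/N^2)$ [3], and the leader's motion is amplified by a factor of order $N$ [4]. Building on the mistuning idea of [2], Hao and Barooah [1] proved that a fixed front-back asymmetry makes the margin independent of $N$. They left the sensitivity to disturbances for future work. For their RPRV design the amplification is exponential in $N$ [6]. Herman, Martinec, Hurák and Šebek [7], [8] traced this growth to the uniform bound on the eigenvalues. Their theorems allow weights that vary along the platoon, provided positions and velocities are coupled through the same Laplacian. Asymmetry in the velocity gains alone avoids exponential growth [9], but the margin predicted for it is of order $1/N$ [3]. These results suggest that a nearest-neighbor platoon must accept either a vanishing margin or exponential amplification.

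Two more recent constructions are close to ours. The serial consensus of Hansson and Tegling [10] makes the closed loop a product of two first-order consensus systems. On a directed path it has a size-independent margin without exponential growth, but it uses information from two vehicles ahead. Pates [11] found a bidiagonal factorization of a symmetric platoon whose last link is a pure damper, and deduced that its sensitivity functions do not depend on its length. That platoon has no position feedback on the last gap, so it has an eigenvalue at zero.

In this paper we show that, for static bounded nearest-neighbor gains, the price of a size-independent margin is $\sqrt N$. We construct gains with margin $1$ and amplification $O(\sqrt N)$, and we prove that no gains in this class do better. The construction takes from [10], [11] the idea of factoring the closed loop. Our two factors run in opposite directions and have nonuniform coefficients, chosen so that their product uses only relative nearest-neighbor measurements and has no slow mode. The lower bound starts from the complementary sensitivity integral [12], which was applied to platoons in [13]. It then exploits the fact that the leader-to-last transfer function has only real zeros.

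The same arguments determine the trade-off for all margins between $1/N$ and $1$, up to the square root of a logarithm. Our designs assume exact gains, and we prove that in the platoon some fine tuning is unavoidable. Finally, we show that the factor $\sqrt N$ is specific to the path graph. A second lane, or sensing one vehicle further, removes both this factor and the need for asymmetry.

Section II states the problem and the main result for the 1-D platoon, and Section III contains the proofs. Section IV treats $D$-dimensional lattices, and Section V gives a summary. The appendix deals with symmetric platoons.

## II. Problem statement and result for the 1-D platoon

### A. Problem statement

The vehicles are numbered $1,\dots,N$ from the front, and the reference vehicle has index $0$. Let $x_i$ be the deviation of vehicle $i$ from its desired constant-velocity trajectory. The reference deviation $x_0$ and the disturbance forces $w_i$ are external inputs. With RPRV feedback, the closed loop is

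$$
\ddot x_i=-k_i^f(x_i-x_{i-1})-k_i^b(x_i-x_{i+1})-b_i^f(\dot x_i-\dot x_{i-1})-b_i^b(\dot x_i-\dot x_{i+1})+w_i, \tag{1}
$$

where $k_N^b=b_N^b=0$. We call the gains *admissible* if they are real and have absolute value at most $2$. They may depend on $i$ and $N$. Any other uniform bound reduces to this one by a change of time unit.

Put $\phi_i(s)=k_i^f+b_i^fs$ and $\beta_i(s)=k_i^b+b_i^bs$. In the Laplace domain, (1) reads

$$
P(s)x=\phi_1x_0e_1+w,\qquad P(s)=s^2I+sB+K .
$$

The matrix $P$ is tridiagonal, and its $i$-th row has entries $-\phi_i,\ s^2+\phi_i+\beta_i,\ -\beta_i$. The closed-loop eigenvalues are the roots of $\det P$. We write them as $-\mu_1,\dots,-\mu_{2N}$.

**Definition 1.** The *stability margin* is $S=\min_l\operatorname{Re}\mu_l$. Let $T_i$ be the transfer function from $x_0$ to $x_i$, which is also the one from $\dot x_0$ to $\dot x_i$. When $S>0$, the *amplification* and the *disturbance gain* are

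$$
H=\max_i\|T_i\|_\infty,\qquad \Gamma=\|P^{-1}\|_\infty ,
$$

where $\|\cdot\|_\infty$ is the $H_\infty$ norm.

The following proposition collects earlier results for comparison. It is not used in the proofs.

**Proposition 1.** Fix $k_0,b_0>0$.

1. [3]–[5] If all position gains equal $k_0$ and all velocity gains equal $b_0$, then $S$, $\|T_N\|_\infty$ and $\Gamma$ are of order $N^{-2}$, $N$ and $N^3$.
2. [1], [6] If the front gains are multiplied by $1+\epsilon$ and the back gains by $1-\epsilon$, with $\epsilon\in(0,1)$ fixed, then $S$ is bounded away from zero and $\|T_N\|_\infty$ grows exponentially in $N$.
3. [7], [8] The growth is exponential whenever $K=k_0L$ and $B=b_0L$, where $L$ is a grounded path Laplacian with nonnegative weights whose eigenvalues stay in a fixed compact subset of $(0,\infty)$.

### B. Main result

**Theorem 1.** There is an absolute constant $c>0$ such that the following hold for the platoon (1) and every $N\ge1$.

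1. Let $\epsilon_i=1/(N+1-i)$. The admissible gains
$$
b_i^f=1+\epsilon_i,\qquad k_i^b=b_i^b=1-\epsilon_i,\qquad k_i^f=1+\epsilon_i\ \ (i\ge2),\qquad k_1^f=\frac1N \tag{2}
$$
place all $2N$ eigenvalues at $-1$ and give $H\le14\sqrt N$ and $\Gamma\le N^2$.
2. For each $\alpha\in[1/N,1]$ there are nonnegative admissible gains with
$$
S\ge\alpha,\qquad H\le14\sqrt{N\alpha}.
$$
3. For each $\alpha\in(0,1]$, all admissible gains with $S\ge\alpha$ satisfy
$$
H\ge\|T_N\|_\infty\ge c\sqrt{\frac{N\alpha}{\log(e/\alpha)}},\qquad \Gamma\ge cN^2 .
$$

**Remark 1.** For every fixed margin $\alpha\in(0,1]$, the optimal amplification is therefore $\Theta(\sqrt N)$. For a margin $N^{-a}$ with $0\le a\le1$, it is $N^{(1-a)/2+o(1)}$. The gains (2) improve on identical symmetric gains in all three measures at once, and their disturbance gain has the best possible order among all stabilizing admissible gains.

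The design differs from that of [1] in two ways. The asymmetry decays with the distance from the tail, and one position gain is weak. The second change takes it outside Proposition 1(3).

An eigenvalue of multiplicity $2N$ is very sensitive to errors in the gains, so the margin of (2) is a nominal one. The next result shows that no design with a fixed margin and polynomial amplification can keep that margin under gain errors of a fixed relative size.

**Corollary 1.** Fix $\alpha\in(0,1]$ and $A>0$. There are constants $C'$ and $N_0$, depending only on $\alpha$ and $A$, with the following property. Suppose $N\ge N_0$, and admissible gains give $S\ge\alpha$ and $H\le N^A$. Then there is an index $i$ such that multiplying $b_i^f$ by $1+\delta$, for any $\delta>C'(\log N)^2/N$, gives $S<\alpha$.

## III. Stability margin and amplification of the 1-D platoon

Throughout, $C$ denotes absolute constants whose values may change from line to line, and $j=\sqrt{-1}$.

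### A. Construction of the gains

**Lemma 1.** Let $a_1,\dots,a_N\in(0,1]$. For $0\le i\le N$ put $\theta_i=1+\sum_{l>i}1/a_l$ and $g_i=1/\theta_i$. Choose

$$
b_i^f=a_i+g_i,\quad b_i^b=1-g_i,\quad k_i^b=a_i(1-g_i),\quad k_i^f=a_i+g_i\ \ (i\ge2),\quad k_1^f=a_1g_1 .
$$

These gains lie in $[0,2]$. In the variables

$$
r_0=x_0+\theta_0\dot x_0,\qquad r_i=\theta_i(\dot x_i+x_i)-(\theta_i-1)x_{i+1}\quad(1\le i\le N),
$$

the closed loop (1) becomes

$$
\dot r_i=a_i(r_{i-1}-r_i)+\theta_iw_i,\qquad \dot x_i=-x_i+(1-g_i)x_{i+1}+g_ir_i . \tag{3}
$$

Its eigenvalues are $-a_1,\dots,-a_N$ together with $N$ copies of $-1$.

*Proof.* Since $g_N=1$, we have $k_N^b=b_N^b=0$, and $x_{N+1}$ never appears. The second equation in (3) restates the definition of $r_i$.

For the first equation, we expand $g_i[(s+a_i)r_i-a_ir_{i-1}]$ using the identity $a_ig_i\theta_{i-1}=a_i+g_i$. For $i\ge2$ the result is

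$$
-(a_i+g_i)(s+1)x_{i-1}+\big[(s+a_i)(s+1)+a_i+g_i-a_ig_i\big]x_i-(1-g_i)(s+a_i)x_{i+1}.
$$

For $i=1$ it is

$$
-\big[a_1g_1+(a_1+g_1)s\big]x_0+(s+a_1)(s+1)x_1-(1-g_1)(s+a_1)x_2 .
$$

In both cases this equals $-\phi_ix_{i-1}+(s^2+\phi_i+\beta_i)x_i-\beta_ix_{i+1}$, which is $w_i$ by (1).

The map $(x,\dot x)\mapsto(x,r)$ is invertible. With the states ordered as $r_1,\dots,r_N,x_N,\dots,x_1$, the state matrix of (3) is triangular, and its diagonal gives the eigenvalues. ∎

Thus a linear extrapolation $r_0$ of the leader's position travels toward the tail through first-order lags. The positions are then formed from the $r_i$ by averaging in the opposite direction. The vehicles never compute or exchange the $r_i$.

### B. Constraints on arbitrary gains

**Lemma 2.** Suppose $S>0$, and let $\mathbf 1$ be the all-ones vector. Then every $k_i^f$ is nonzero, and with $\tau_i=b_i^f/k_i^f$,

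$$
T_i=1-s^2(P^{-1}\mathbf 1)_i,\qquad T_N(s)=\frac{\prod_{i=1}^N(1+\tau_is)}{\prod_{l=1}^{2N}(1+s/\mu_l)}, \tag{4}
$$

$$
\sum_i\tau_i=\sum_l\mu_l^{-1},\qquad \sum_i\tau_i^2-\sum_l\mu_l^{-2}=2(K^{-1}\mathbf 1)_N . \tag{5}
$$

If the gains are admissible, then also

$$
|T_i(j\omega)|\le e^{-i}\qquad\text{for }|\omega|\ge20. \tag{6}
$$

*Proof.* The first formula in (4) follows from $P\mathbf 1=s^2\mathbf 1+\phi_1e_1$. Cramer's rule gives $T_N=\prod_i\phi_i/\det P$. Since $T_N(0)=1$, no $k_i^f$ vanishes and the second formula follows. Comparing the two resulting expansions of $\log T_N$ at $0$, to second order, gives (5).

For $|\omega|\ge20$ we have $|\phi_i|,|\beta_i|\le2.1|\omega|$. With $T_0=1$ and $T_{N+1}=0$, equation (1) gives

$$
20|T_i|\le2.1\,\big(2|T_i|+|T_{i-1}|+|T_{i+1}|\big).
$$

Hence $M_i=\max_{l\ge i}|T_l|$ satisfies $M_i\le(4.2/15.8)M_{i-1}\le M_{i-1}/e$ for $1\le i\le N$. This forces $M_0=1$, and (6) follows. ∎

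The next lemma is the core of the lower bound. The attenuation (6) at high frequencies must be compensated by gain at low frequencies. Poles that stay away from the imaginary axis cannot supply this gain without a large peak. Real zeros near the origin can supply it, but their gain keeps rising with frequency until the poles take effect.

**Lemma 3.** Let $0<\alpha\le1$. Let $T$ be a real rational function of the product form in (4), with all $\tau_i\ge0$ and all $\operatorname{Re}\mu_l\ge\alpha$. Suppose that $T'(0)\ge0$ and that $|T(j\omega)|\le e^{-N}$ for $|\omega|\ge20$. Then

$$
\sqrt{N\alpha/\log(e/\alpha)}\le C\,\|T\|_\infty .
$$

*Proof.* We discard the factors with $\tau_i=0$. Define

$$
h=\log\|T\|_\infty\ge0,\qquad \eta(\omega)=\log|T(j\omega)|,\qquad \sigma=\frac{\alpha}{\log(e/\alpha)},
$$

$$
E=\frac1\pi\int_{\mathbb R}\frac{\sigma\,(h-\eta(\omega))}{\sigma^2+\omega^2}\,d\omega .
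$$

The function $h-\eta$ is nonnegative, and it is at least $N$ for $|\omega|\ge20$. Therefore

$$
E\ge\frac{2N}{\pi}\arctan\frac{\sigma}{20}\ge\frac{N\sigma}{40}. \tag{7}
$$

It suffices to prove $\sqrt E\le Ce^h$, and we may assume $E\ge10$. Put $\omega_0=\sigma/\sqrt E$.

*Step 1: below $\omega_0$, only the zeros matter.* For $\operatorname{Re}\mu>0$ and $\operatorname{Re}s\ge0$ we have $\log(1+s/\mu)=\int_0^\infty(1-e^{-st})e^{-\mu t}\,dt/t$. Hence

$$
\eta(\omega)=\int_0^\infty(1-\cos\omega t)\,\psi(t)\,\frac{dt}t,\qquad \psi(t)=\sum_ie^{-t/\tau_i}-\sum_le^{-\mu_lt},
$$

where $\psi$ is real. Fix once and for all a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\chi(t)=\int\kappa(y)\cos(yt)\,dy$, where $\kappa$ is a real even Schwartz function. Put $\kappa_\sigma(y)=\kappa(y/\sigma)/\sigma$.

We split $\eta=\eta_1-\eta_2+U$, where $U=\sum_iU_i$ and

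$$
\begin{aligned}
\eta_1(\omega)&=\int_0^\infty(1-\cos\omega t)\,\chi(\sigma t)\,\psi(t)\,\frac{dt}t,\\
\eta_2(\omega)&=\int_0^\infty(1-\cos\omega t)\,(1-\chi(\sigma t))\sum_le^{-\mu_lt}\,\frac{dt}t,\\
U_i(\omega)&=\int_0^\infty(1-\cos\omega t)\,(1-\chi(\sigma t))\,e^{-t/\tau_i}\,\frac{dt}t\ \ge0 .
\end{aligned}
$$

By Fubini's theorem, $\eta_1(\omega)=(\eta*\kappa_\sigma)(\omega)-(\eta*\kappa_\sigma)(0)$. Since $\kappa_\sigma''$ has integral zero, $\eta_1''=-(h-\eta)*\kappa_\sigma''$. For $|\omega|\le\sigma$ and all real $y$,

$$
|\kappa_\sigma''(\omega-y)|\le\frac C{\sigma^2}\cdot\frac{\sigma}{\sigma^2+y^2}.
$$

Because $h-\eta\ge0$, it follows that $|\eta_1''(\omega)|\le CE/\sigma^2=C/\omega_0^2$. The function $\eta_1$ is even and vanishes at $0$, so $|\eta_1(\omega)|\le C\omega^2/\omega_0^2$ for $|\omega|\le\sigma$.

Next, using $e^{-\alpha/\sigma}=\alpha/e$, $\sigma\le\alpha$ and (7), we get

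$$
|\eta_2(\omega)|\le N\omega^2\int_{1/\sigma}^\infty te^{-\alpha t}\,dt
=N\omega^2\,\frac\alpha e\Big(\frac1{\sigma\alpha}+\frac1{\alpha^2}\Big)\le\frac{N\omega^2}\sigma\le\frac{40\,\omega^2}{\omega_0^2}.
$$

Together these estimates give

$$
|\eta(\omega)-U(\omega)|\le C\,\frac{\omega^2}{\omega_0^2}\quad(|\omega|\le\omega_0),\qquad\text{and hence}\qquad U(\omega_0)\le h+C. \tag{8}
$$

*Step 2: the zeros must supply gain.* The function $T$ has no zeros or poles in the closed right half-plane. For $y>0$, Poisson's formula gives

$$
\log T(y)=\frac1\pi\int_{\mathbb R}\frac{y\,\eta(\omega)}{y^2+\omega^2}\,d\omega .
$$

Divide by $y$ and let $y\to0$, noting that $\eta(\omega)=O(\omega^2)$ near $0$. We obtain the complementary sensitivity integral $\frac1\pi\int\eta(\omega)\,\omega^{-2}d\omega=T'(0)\ge0$. Consequently

$$
\frac{E-h}\sigma=-\frac1\pi\int_{\mathbb R}\frac{\eta(\omega)}{\sigma^2+\omega^2}\,d\omega
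\le\frac2\pi\int_0^\infty\frac{\eta(\omega)}{\omega^2}\cdot\frac{\sigma^2}{\sigma^2+\omega^2}\,d\omega .
$$

Bound $\eta$ by (8) on $[0,\omega_0]$ and by $h$ on $[\omega_0,\infty)$. After multiplication by $\omega_0$, this yields

$$
\sqrt E\le\sum_i\Lambda_i+2h+C,\qquad \Lambda_i:=\omega_0\int_0^{\omega_0}\frac{U_i(\omega)}{\omega^2}\,d\omega . \tag{9}
$$

*Step 3: this gain is still present at $\omega_0$.* We claim that

$$
\Lambda_i\le9\big(e^{U_i(\omega_0)}-1\big). \tag{10}
$$

Let $\xi_i=\tau_i\omega_0$. There are two cases.

*Case 1: $\xi_i\ge1$.* Since $U_i(\omega)\le\frac12\log(1+\tau_i^2\omega^2)$, integration over $(0,\infty)$ gives $\Lambda_i\le\pi\xi_i/2$. On the other hand,

$$
U_i(\omega_0)\ge\tfrac12\log(1+\xi_i^2)-\int_0^{2/\sigma}\frac{\omega_0^2t}2\,dt=\tfrac12\log(1+\xi_i^2)-\frac1E .
$$

Thus $e^{U_i(\omega_0)}-1\ge0.9\sqrt{1+\xi_i^2}-1\ge0.19\,\xi_i$, and (10) follows.

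*Case 2: $\xi_i<1$.* Let $m=\int_0^\infty t\,(1-\chi(\sigma t))\,e^{-t/\tau_i}dt$. Then $\Lambda_i\le\omega_0^2m/2$. Put $t_0=1/\omega_0$, so that $t_0>\tau_i$ and $t_0\ge2/\sigma$. We have

$$
\int_{2t_0}^\infty te^{-t/\tau_i}dt=\tau_i(2t_0+\tau_i)e^{-2t_0/\tau_i}\le\frac2e\int_{t_0}^\infty te^{-t/\tau_i}dt\le\frac34\,m .
$$

At least a quarter of $m$ therefore comes from $t\le2t_0$. On that range $1-\cos\omega_0t\ge\omega_0^2t^2/3$. Hence $U_i(\omega_0)\ge\omega_0^2m/12$, so $\Lambda_i\le6U_i(\omega_0)$, which implies (10).

Since all $U_i$ are nonnegative, (10) and (8) give

$$
\sum_i\Lambda_i\le9\big(e^{U(\omega_0)}-1\big)\le Ce^h .
$$

By (9), $\sqrt E\le Ce^h$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We start with statement 2. Let $q=\lceil N\alpha\rceil$. Apply Lemma 1 with $a_i=\alpha$ for $i\le q$ and $a_i=1$ for $i>q$. Then $S=\alpha$ and $\theta_0=1+q/\alpha+N-q\le3N$. By (3), the transfer function from $x_0$ to $r_l$ is

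$$
R_l(s)=(1+\theta_0s)\prod_{i\le l}\frac{a_i}{s+a_i}.
$$

Bernoulli's inequality gives $|\omega|(1+\omega^2/\alpha^2)^{-m/2}\le\alpha/\sqrt m$ for $m\ge1$. Hence

$$
\|R_l\|_\infty\le1+\frac{3N\alpha}{\sqrt{\min(l,q)}} .
$$

The second equation in (3) gives $\|T_i\|_\infty\le(1-g_i)\|T_{i+1}\|_\infty+g_i\|R_i\|_\infty$. Iterating and using $g_N=1$, we get

$$
\|T_i\|_\infty\le\sum_{l\ge i}\pi_l\|R_l\|_\infty,\qquad \pi_l=g_l\prod_{m=i}^{l-1}(1-g_m),\qquad\sum_{l\ge i}\pi_l=1. \tag{11}
$$

For $l\le q/2$ we have $\theta_l\ge N+1-l\ge q/2$, so $\pi_l\le2/q$. Therefore

$$
\sum_{l\ge i}\frac{\pi_l}{\sqrt{\min(l,q)}}\le\frac2q\sum_{l\le q/2}\frac1{\sqrt l}+\sqrt{\frac2q}\le\frac{3\sqrt2}{\sqrt q}.
$$

It follows that $H\le1+9\sqrt{2N\alpha}\le14\sqrt{N\alpha}$.

For statement 1, take $\alpha=1$. Then $g_i=\epsilon_i$ and the gains are those in (2), so only the bound on $\Gamma$ remains. By (3), the transfer function from $w_m$ to any $r_l$ has norm at most $\theta_m\le N$. The averaging argument behind (11) gives the same bound for every entry of $P^{-1}$. Hence $\Gamma\le N^2$.

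For statement 3, replace each $\tau_i$ in (4) by $|\tau_i|$. This leaves $|T_N(j\omega)|$ unchanged, and by (5) it makes the derivative at $0$ nonnegative. The bound on $\|T_N\|_\infty$ now follows from (6) and Lemma 3.

It remains to bound $\Gamma$ from below. Let $\bar T$ be the average of the $T_i$ over $N/2\le i\le N$, and let $\gamma=(\sqrt2\,\Gamma)^{1/2}$. By (4) and the Cauchy–Schwarz inequality, $|\bar T(s)-1|\le\gamma^2|s|^2$ for $\operatorname{Re}s\ge0$.

The stable function $f(s)=\bar T(s)/(1+\gamma s)^2$ thus has modulus at most $1$ on the imaginary axis. By (6), its modulus is at most $e^{-N/2}$ for $|\omega|\ge20$. At $y=1/(2\gamma)$ we have $|f(y)|\ge1/3$. Poisson's inequality for $\log|f|$ gives

$$
\frac N\pi\arctan\frac y{20}\le\log3 .
$$

For $N\ge5$ this implies $y\le C/N$, that is, $\Gamma\ge cN^2$. For $N<5$ we use $\Gamma\ge\|K^{-1}\|\ge1/\|K\|\ge1/8$. ∎

*Proof of Corollary 1.* We use the notation of Lemma 3, applied as above with $|\tau_i|$ in place of $\tau_i$. Constants may now depend on $\alpha$ and $A$.

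By assumption $h=O(\log N)$, so $U(\omega_0)=O(\log N)$ by (8). For large $N$, (7) and (9) give $\sum_i\Lambda_i\ge\sqrt E/2$, and $E$ is at least of order $N$. The indices in Case 2 contribute at most $6U(\omega_0)$ to this sum. Each index in Case 1 has $U_i(\omega_0)\ge\log1.19$, so there are $O(\log N)$ of them. One of them therefore has $\xi_i\ge c'\sqrt E/\log N$ for some constant $c'>0$. By (7),

$$
|\tau_i|=\frac{\xi_i\sqrt E}\sigma\ge\frac{c'N}{40\log N}.
$$

Multiplying $b_i^f$ by $1+\delta$ increases $\tau_i^2$ by at least $2\delta\tau_i^2$ and leaves $K$ unchanged. If the margin remains at least $\alpha$, then $|\sum_l\mu_l^{-2}|\le2N/\alpha^2$ both before and after the change. The second identity in (5) then gives $2\delta\tau_i^2\le4N/\alpha^2$. Hence $\delta\le C'(\log N)^2/N$. ∎

### D. A worked example

For $N=2$, the gains (2) give

$$
P(s)=\begin{bmatrix}(s+1)^2&-(s+1)/2\\-2(s+1)&(s+1)^2+1\end{bmatrix},\qquad\det P=(s+1)^4 .
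$$

For general $N$, equation (3) gives

$$
T_N(s)=\frac{1+(N+1)s}{(1+s)^{N+1}},\qquad\|T_N\|_\infty^2=(N+2)\Big(1+\frac1{N+1}\Big)^{-(N+1)},
$$

with the peak at $\omega^2=1/(N+1)$. Thus $\|T_N\|_\infty\sim\sqrt{N/e}$. Its value is about $6.1$ for $N=100$ and about $19.2$ for $N=1000$.

## IV. Formations with a $D$-dimensional lattice information graph

We use the lattice model of [1], in which each spatial coordinate is controlled separately. The vehicles occupy $\{1,\dots,N_1\}\times\dots\times\{1,\dots,N_D\}$. Reference vehicles occupy the adjacent face on which the first coordinate is $0$. A *lane* is a line of $N_1$ vehicles parallel to the first axis.

With $\mathcal N_i$ the set of lattice neighbors of vehicle $i$, the closed loop is

$$
\ddot x_i=-\sum_{l\in\mathcal N_i}\big[k_{il}(x_i-x_l)+b_{il}(\dot x_i-\dot x_l)\big]+w_i . \tag{12}
$$

All reference vehicles have the same deviation $x_0$, and $S$, $H$, $\Gamma$ are defined as before. The control is *symmetric* if $k_{il}=k_{li}$ and $b_{il}=b_{li}$ for all neighboring real vehicles. With identical symmetric gains the margin is $O(1/N_1^2)$; see [1].

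**Theorem 2.** Suppose the lattice has at least two lanes. Then there are symmetric gains $k_{il},b_{il}\in\{0,1\}$ for which every closed-loop eigenvalue equals $-1$, and

$$
H\le2,\qquad\Gamma\le9N_1^2 .
$$

**Corollary 2.** Consider $N\ge2$ vehicles and a single reference vehicle. Symmetric gains in $\{0,1\}$ give $S=1$, $H\le2$ and $\Gamma\le N^2$ in each of the following cases:

1. the formation is a platoon, and relative measurements are available up to two vehicles away;
2. the information graph is any connected undirected graph, and relative measurements are available up to graph distance three.

In both cases each vehicle uses only two others.

**Remark 2.** The appendix of [1] proves that symmetric control has a vanishing margin on bounded-degree graphs with bounded weights and one leader. That result assumes that the position and velocity gains are proportional. Corollary 2 shows that the assumption is essential, since our gains violate it on just one link. For the nearest-neighbor platoon with nonnegative admissible gains, the conclusion does hold without proportionality; see Lemma 5 in the appendix.

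The proofs use the factorization of Pates [11, Lemma 1], which is a discrete form of impedance matching for a string [14]. We attach his terminal damper to a reference vehicle, which removes the eigenvalue at zero. A second lane makes this possible with local measurements.

**Lemma 4.** Consider a chain of $M\ge2$ vehicles whose first and last members are each linked to a reference vehicle. Give the link between the last vehicle and its reference the gains $k=0$, $b=1$. Give all other links the gains $k=b=1$. Then all eigenvalues equal $-1$, $H\le2$ and $\Gamma\le M^2$.

*Proof.* Let $J$ be the $M\times M$ matrix with ones on the subdiagonal and zeros elsewhere. The closed loop is

$$
Px=\big((s+1)e_1+se_M\big)x_0+w .
$$

The entries of $P$ next to the diagonal are $-(s+1)$. Its diagonal entries are $(s+1)^2+1$, except for the last, which is $(s+1)^2$. Since $J^\top J=\operatorname{diag}(1,\dots,1,0)$,

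$$
P=\big((s+1)I-J^\top\big)\big((s+1)I-J\big).
$$

Hence $\det P=(s+1)^{2M}$. With $z=1/(s+1)$, the inverse of the second factor is $\sum_{m<M}z^{m+1}J^m$. Its norm on the imaginary axis is at most $M$, and likewise for the first factor. So $\Gamma\le M^2$.

Summing a geometric series gives

$$
(P^{-1})_{il}=\frac{z^{|i-l|}-z^{i+l}}{s(s+2)},\qquad T_i=z^i+\frac{z^{M-i}-z^{M+i}}{s+2}.
$$

Therefore $\|T_i\|_\infty\le2$. ∎

*Proof of Theorem 2.* Order the lanes in serpentine fashion, so that consecutive lanes are adjacent. Split this list into groups of two or three consecutive lanes. In a group of two, go outward along the first lane and return along the second. In a group of three, go outward along the first lane and return by zigzagging, row by row, through the other two.

This partitions the vehicles into lattice paths with at most $3N_1$ vehicles each. Both ends of every path are adjacent to reference vehicles. Use the gains of Lemma 4 on each path, and set all other gains to zero. The closed loop is block diagonal, so Lemma 4 gives the result. ∎

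*Proof of Corollary 2.* By Lemma 4, it suffices to find a cycle of available links through all vehicles and the reference. For the platoon, take $0,1,3,5,\dots,6,4,2,0$. For the second case, use the theorem that the cube of every connected graph with at least three vertices has a Hamiltonian cycle [15]. ∎

## V. Summary

We determined the amplification that a size-independent stability margin requires in a double-integrator platoon with static, bounded, nearest-neighbor RPRV feedback. It is of order $\sqrt N$. The explicit design that attains this order also has a disturbance gain of optimal order $N^2$. Every such platoon with a fixed margin and polynomial amplification must be finely tuned. With two or more lanes, or with sensing one vehicle further, symmetric control gives a size-independent margin and bounded amplification together.

Two questions remain open. One is whether the logarithm in Theorem 1(3) is needed when the prescribed margin tends to zero. The other is the exact decay rate of the best margin of a symmetric platoon, for which the appendix gives only bounds.

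## References

[1] H. Hao and P. Barooah, "On achieving size-independent stability margin of vehicular lattice formations with distributed control," *IEEE Trans. Autom. Control*, vol. 57, no. 10, 2012. arXiv:1108.1844.

[2] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Autom. Control*, vol. 54, no. 9, 2009.

[3] H. Hao and P. Barooah, "Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin," *IEEE Conf. Decision and Control*, 2010. arXiv:1011.0791.

[4] J. J. P. Veerman, B. D. Stošić, and F. M. Tangerman, "Automated traffic and the finite size resonance," *J. Stat. Phys.*, vol. 137, 2009.

[5] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances," arXiv:1108.1409, 2011.

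[6] F. M. Tangerman, J. J. P. Veerman, and B. D. Stošić, "Asymmetric decentralized flocks," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Autom. Control*, vol. 60, 2015. arXiv:1409.4605.

[8] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1410.3943.

[9] I. Herman, S. Knorn, and A. Ahlén, "Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling," *Automatica*, vol. 82, 2017. arXiv:1604.00868.

[10] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," *IEEE Conf. Decision and Control*, 2023; and "Closed-loop design for scalable performance of vehicular formations," preprint, 2024.

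[11] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271, 2024.

[12] R. H. Middleton, "Trade-offs in linear control system design," *Automatica*, vol. 27, no. 2, 1991.

[13] P. Seiler, A. Pant, and J. K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[14] S. Cox and E. Zuazua, "The rate at which energy decays in a string damped at one end," *Indiana Univ. Math. J.*, vol. 44, 1995.

[15] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, vol. 11, 1968.

## Appendix

**Lemma 5.** Consider the platoon (1) with nonnegative admissible gains that are symmetric, so that $k_i^b=k_{i+1}^f$ and $b_i^b=b_{i+1}^f$ for $i<N$. The largest margin $S_N^*$ over all such gains satisfies

$$
\tfrac13N^{-2/3}\le S_N^*\le CN^{-1/6}.
$$

*Proof.* Write $k_i=k_i^f$ and $b_i=b_i^f$.

*Upper bound.* We may assume $S\ge\sqrt{8/N}$. Symmetry gives

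$$
(K^{-1}\mathbf 1)_N=\sum_i\frac{N+1-i}{k_i}\ge\frac{N^2}4 .
$$

By (5), $\sum_i\tau_i^2\ge N^2/2-2N/S^2\ge N^2/4$. Put $\sigma=S/\sqrt N$. For $|\omega|\le\sigma$, the denominator in (4) has squared modulus $\prod_l|1+\omega^2/\mu_l^2|\le e^2$. Hence

$$
|T_N(j\omega)|\ge\frac{N\sigma}{4e}\qquad\text{for }\sigma/2\le\omega\le\sigma. \tag{13}
$$

We compare this with a bound that comes from passivity. For $\operatorname{Re}s>0$ and $y\in\mathbb C$, take $x_0=1/s$ and $w=ye_N$. Put $v_i=sx_i$ and $z_i=b_i+k_i/s$. Multiplying the $i$-th equation by $\bar v_i$ and summing gives

$$
z_1(1-v_1)+y\bar v_N=s\sum_{i=1}^N|v_i|^2+\sum_{i=1}^Nz_i|v_i-v_{i-1}|^2. \tag{14}
$$

The right side has positive real part. Let $Z=z_1(1-T_1)$ and $Y=s(P^{-1})_{NN}$. Since $P$ is symmetric, $z_1(1-v_1)=Z-yT_N$ and $v_N=T_N+yY$. Taking $y=\pm j\sqrt\sigma$ shows that

$$
F_\pm=Z+\sigma Y\mp2j\sqrt\sigma\,T_N
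$$

have positive real part in the open right half-plane.

At $s=\sigma$, the value $Z(\sigma)$ is the minimum of the right side of (14) over all $v$ with $v_0=1$. The test vector $v_i=(1+\sigma)^{-i}$ gives $Z(\sigma)\le(3+2\sigma)/(2+\sigma)\le2$. Equation (14) with $y=0$ gives $\sigma T_N(\sigma)^2\le Z(\sigma)$. Also $0\le\sigma Y(\sigma)\le1$, because $P(\sigma)\succeq\sigma^2I$. Thus $|F_\pm(\sigma)|\le6$.

The functions $\operatorname{Re}F_\pm^{1/2}$ are positive and harmonic, and they are at least $|F_\pm|^{1/2}/\sqrt2$. The Poisson integrals of $|F_\pm(j\omega)|^{1/2}$ at the point $\sigma$ are therefore at most $\sqrt{12}$. The Poisson measure of $[\sigma/2,\sigma]$ at that point is a positive absolute constant, and $4j\sqrt\sigma\,T_N=F_--F_+$. Hence $|T_N(j\omega)|\le C/\sqrt\sigma$ for some $\omega$ in this interval. With (13), this gives $\sigma\le CN^{-2/3}$, that is, $S\le CN^{-1/6}$.

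*Lower bound.* Define $\gamma_0=0$, $\gamma_1=1$ and $d_n=\gamma_n-\gamma_{n-1}$, with the recursion

$$
d_{n+1}=d_n\,\frac{\gamma_n+\gamma_{n-1}}{2\gamma_n}.
$$

Then $0<d_{n+1}\le d_n$. The ratio of consecutive terms of the sequence $d_n^2(\gamma_n+\gamma_{n-1})$ is

$$
\frac{(2\gamma_n-d_n)(2\gamma_n+d_{n+1})}{4\gamma_n^2}\le1 .
$$

So $d_n\sqrt{\gamma_n}\le1$, which gives $\gamma_n^{3/2}-\gamma_{n-1}^{3/2}\le3/2$ and $\gamma_N\le(3N/2)^{2/3}$.

Set $b_i=\gamma_{N+1-i}/\gamma_N$ for $1\le i\le N+1$, and $a_i=(b_i+b_{i+1})/2$. Let $L$ be lower bidiagonal with $L_{ii}=a_i$ and $L_{i,i-1}=-b_i$. Then $L+L^\top=B$. The recursion says that $(LL^\top\mathbf 1)_i=0$ for $i\ge2$. Hence $LL^\top=K$ for the symmetric position gains

$$
k_1=a_1(b_1-b_2)/2,\qquad k_i=a_{i-1}b_i\quad(i\ge2).
$$

All these gains lie in $(0,1]$. Since $P=(sI+L)(sI+L^\top)$, the margin is $\min_ia_i=1/(2\gamma_N)\ge N^{-2/3}/3$. ∎
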